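# A Square-Root Law for Affine Formation Control with Non-Reciprocal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine frameworks can be built from local measurements by adding positive semidefinite stresses supported on neighborhoods. We study how much faster a formation can converge when its weights need not be symmetric. The agents are single integrators in general position in $\mathbb R^d$, with $d+1$ fixed leaders and normalized gain. Let $\mu>0$ be the best convergence rate of a stress assembled from the neighborhoods of a graph $G$. We prove that constant, memoryless, non-reciprocal weights achieve the rate $\sqrt\mu/11$, with an error norm that never increases. They join agents at most $h$ hops apart, where $h$ is a large absolute constant, independent of the graph, the configuration and the dimension. Conversely, a linear controller that uses neighborhood measurements on $G$ and has overshoot $K$ has rate at most $K\sqrt\mu$, even with memory and time-varying gains. The general construction is existential. For disk graphs we give an explicit one, with local updates under vertex addition and deletion. It uses one shared scalar, and it loses factors depending only on $d$ in range and rate. Finally, consider swarms in dimension $d\le3$ that evenly fill a region of diameter of order $L$, with well-spread leaders and a fixed, sufficient range. The best undirected stress then has time constant $\Theta(L^4)$, while the optimum at bounded overshoot on the same graph is $\Theta(L^2)$.

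## I. Introduction

Affine formation control lets a few leaders translate, rotate, scale and shear a whole swarm [1], [2]. Each follower moves according to a weighted sum of relative positions. On an undirected graph the weights form a stress matrix. Universal rigidity and affine localizability concern whether suitable weights exist, but they do not say how long convergence takes.

One way to obtain the weights is to grow the framework. Yang, Cao and Anderson did so for tensegrities [3]. Li, Chen, Wang, Li and Shen [4] gave distributed rules for vertex addition, edge deletion and vertex deletion, all based on rank-one stresses supported on a few nearby agents. They closed with two questions: how to extend such constructions to directed graphs, and how to design for faster convergence.

Another way is to optimize the weights, by mixed-integer semidefinite programming [5] or by convex and multicluster methods [6]. These designs keep the weights symmetric. In sensor localization, Javanmard and Montanari [7] constructed a stress on random geometric graphs of radius $r$ whose condition number is $O(r^{-4})$, up to powers of the average degree. Limits of local feedback for consensus and platoons on lattices were established in [8].

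For consensus, memory is known to improve a rate $\mu$ to order $\sqrt\mu$ [9]–[11]. Lifted Markov chains obtain up to the same improvement by enlarging the state space [12], [13]. Asymmetry alone has also been studied. Skew-symmetric perturbations accelerate linear diffusions when neither locality nor gain is constrained [14]. Asymmetric weights improve stability margins on lattices [15], but they can cause exponentially large transients [16]. To our knowledge, no result gives square-root acceleration on arbitrary graphs with constant, local, memoryless weights.

We show that the two questions of [4] are linked: non-reciprocal weights give this acceleration. The affine part of the displacement of a cluster occupies only $d+1$ degrees of freedom per coordinate. The remaining ones vanish in formation, so they can serve as momentum. The difficulty is that a cluster may have far more measurements to process than spare degrees of freedom. We overcome it with a discrepancy theorem that grew out of the solution of the Kadison–Singer problem [18], [19]. There are three contributions.

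1. We prove a square-root law for every graph and every configuration in general position (Theorem 1). After enlarging the neighborhoods by an absolute number of hops, constant weights achieve, up to a constant, the square root of the best rate of any locally assembled stress. At bounded overshoot, no linear controller using neighborhood measurements on the original graph has a better order. A leaderless version covers average consensus (Corollary 1).
2. For disk graphs we give a distributed construction with local updates (Theorem 2). It needs one shared scalar, and its losses in range and rate depend only on $d$.
3. We prove a fourth-power limit for all undirected stresses of finite range, including switching ones (Theorem 3). For evenly filled swarms with $d\le3$ and well-spread leaders, it separates $L^4$ from $L^2$ on the same graph (Theorem 4).

Section II sets up the problems, and Section III contains the constructions. Section IV removes the leaders. Section V compares with undirected frameworks, and Section VI concludes.

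**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite (PSD) order, and $\delta_i$ is a standard basis vector.

## II. Problem Formulation

### A. Affine Formation

Let $G$ be a graph on $V=\{1,\dots,n\}$, and let $N[i]$ consist of $i$ and its neighbors. The graph $G^h$ joins vertices at most $h$ hops apart in $G$. For a nominal configuration $p_1,\dots,p_n\in\mathbb R^d$, the *disk graph* $G_r$ joins $i$ and $j$ when $\|p_i-p_j\|\le r$. Put $m=d+1$. The following assumption holds everywhere except in Section IV.

**Assumption 1.** We have $n>m$, and any $m$ of the points are affinely independent. Exactly $m$ agents are leaders, and they are at rest.

The spatial coordinates decouple, so we consider one coordinate $z\in\mathbb R^n$. Define
$$\mathcal A=\{(f(p_i))_{i\in V}: f \text{ affine}\},\qquad \mathcal E=\{z: z_i=0\text{ for every leader } i\}.$$
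Then $\mathbb R^n=\mathcal A\oplus\mathcal E$. Write $z=z^*+e$ accordingly, so that $z^*$ is the target and $e$ is the error. Let $J$ be the orthogonal projection onto $\mathcal E$. The subscript $ff$ denotes the follower block of a matrix.

**Definition 1.** A *law on $G$* is an $n\times n$ matrix $A$ with zero leader rows such that $A\mathcal A=0$, $\|A\|\le1$, and $A_{ij}=0$ for $j\notin N[i]$.

With $\varpi_{ij}=-A_{ij}$, the closed loop is
$$\dot z_i=-\sum_{j\ne i}\varpi_{ij}(z_i-z_j),\qquad\text{so that}\qquad \dot e=-Ae.$$
We allow $\varpi_{ij}\neq\varpi_{ji}$, and each link may be used in both directions. The bound $\|A\|\le 1$ fixes the unit of time.

A *stress matrix on $G$* is a symmetric matrix $\Omega$ with the same sparsity pattern and $\Omega\mathcal A=0$. A law is *undirected* if it equals $J\Omega$ for a stress matrix on $G$ with $0\preceq\Omega\preceq I$.

**Definition 2.** A linear system is *$(K,\tau)$-stable* if every solution satisfies
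$$\|y(t)\|\le Ke^{-(t-s)/\tau}\|y(s)\|\qquad(t\ge s\ge0).$$
We call $K$ the overshoot, $\tau$ the time constant and $1/\tau$ the rate. For a law, these terms refer to the error. A law is *monotone* if $\|e(t)\|$ never increases.

Undirected laws are monotone, and their best rate is $\lambda_{\min}(\Omega_{ff})$.

**Definition 3.** A matrix is *locally assembled on $G$* if it is a finite sum $\sum_k\phi_k\phi_k^T$, where each $\phi_k$ is orthogonal to $\mathcal A$ and supported in some $N[i]$. Set
$$\mu(G)=\max\{\lambda_{\min}(\Omega_{ff}):\ \Omega\text{ locally assembled on }G,\ \Omega\preceq I\}.$$

Such a matrix is a PSD stress on $G^2$. Grouping the terms by $i$ shows that the feasible set is compact and convex.

This definition abstracts the construction of [4], with $G$ the perception graph. Each vertex addition or edge deletion there adds terms $\phi\phi^T$, and vertex deletion removes or replaces such terms. Starting from a complete framework, those rules therefore give normalized rates of at most $\mu(G)$.

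We will compare laws with a much larger class of controllers.

**Definition 4.** A *protocol on $G$* is a system
$$\frac{d}{dt}\begin{bmatrix}z_f\\ \xi\end{bmatrix}=-M(t)z-H(t)\xi,$$
where $z_f$ lists the followers, $\xi$ is a memory of any finite dimension, and $M,H$ are piecewise continuous. We require $\|M(t)\|\le1$. Each row of $M(t)$ must be orthogonal to $\mathcal A$ and supported in some $N[i]$. Stability refers to the joint state $(e,\xi)$.

The rows of $M(t)$ are the neighborhood measurements. The matrix $H(t)$ is unrestricted, so the memory may even be processed centrally.

### B. Problem Statement

**Problem 1 (Optimal rate).** Find the best rate at bounded overshoot, and achieve it with constant weights.

**Problem 2 (Distributed construction).** Compute such weights locally, and maintain them when agents join or leave.

**Problem 3 (Cost of symmetry).** Determine how much undirected laws lose under a finite perception range.

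We use the following theorem of Kyng, Luh and Song.

**Lemma 1 ([19]).** Let $X_i$ be finitely many independent real random variables with finite support, and let $y_i$ be vectors. There are values $\chi_i$ in the support of $X_i$ such that
$$\Big\|\sum_i(\chi_i-\mathbb EX_i)\,y_iy_i^T\Big\|\le4\,\Big\|\sum_i\operatorname{Var}(X_i)\,(y_iy_i^T)^2\Big\|^{1/2}.$$

## III. Construction of Non-Reciprocal Affine Frameworks

### A. The Square-Root Law

**Theorem 1.** There is an absolute constant $h$ with the following property. Under Assumption 1, let $G$ be any graph, and put $\mu=\mu(G)$.

1. Every $(K,\tau)$-stable protocol on $G$ satisfies $K\tau\sqrt\mu\ge1$.
2. If $\mu>0$, there is a monotone law on $G^h$ that is $(\sqrt3,\,11/\sqrt\mu)$-stable.

In particular, any $(K,\tau)$-stable protocol on $G$ can be replaced by constant weights on $G^h$ that are monotone and have time constant $11K\tau$. Our proof gives $h=23204$, which we have not optimized.

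Part 1 is a singular-value argument of the kind used for non-reversible lifts [17].

*Proof of part 1.* Let $\Phi(t,s)$ be the transition matrix, and let $y_0=(e_0,0)$ with $e_0\in\mathcal E$. Differentiating $\Phi(T,s)y_0$ in $s$ gives
$$y_0-\Phi(T,0)y_0=\int_0^T\Phi(T,s)M(s)e_0\,ds.$$
The matrix
$$\Omega_T=\frac1\tau\int_0^Te^{-(T-s)/\tau}M(s)^TM(s)\,ds$$
is feasible in Definition 3, because the feasible set is compact, convex and contains $0$. By Cauchy–Schwarz,
$$(1-Ke^{-T/\tau})\|e_0\|\le K\tau\,(e_0^T\Omega_Te_0)^{1/2}.$$
Choose a unit vector $e_0\in\mathcal E$ with $e_0^T\Omega_Te_0\le\mu$. Then $1-Ke^{-T/\tau}\le K\tau\sqrt\mu$. Let $T\to\infty$. ∎

The next two subsections prove part 2.

### B. Storing Momentum in the Shape

Partition $V$ into clusters. For a cluster $c$, let $\mathcal U_c$ consist of the vectors supported on $c$ that agree with an affine function on the followers of $c$. Their leader entries are arbitrary. Let $\mathcal W_c$ be the orthogonal complement of $\mathcal U_c$ among the vectors supported on $c$. Then
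$$\dim\mathcal U_c\le2m,\qquad\dim\mathcal W_c\ge|c|-2m. \tag{1}$$
Let $\Pi$ and $P=I-\Pi$ be the orthogonal projections onto $\mathcal U=\bigoplus_c\mathcal U_c$ and $\mathcal W=\bigoplus_c\mathcal W_c$. Both act within clusters and commute with $J$. Moreover, $\mathcal A\subseteq\mathcal U$ and $\mathcal E=(\mathcal U\cap\mathcal E)\oplus\mathcal W$.

A *coupling of strength $\sigma\in(0,1]$* is a matrix $B$ such that
$$B=PB\Pi,\qquad B\mathcal A=0,\qquad\|B\|\le1,\qquad\|Bu\|\ge\sigma\|u\|\quad(u\in\mathcal U\cap\mathcal E).$$
For a damping parameter $\gamma\in(0,1]$, define
$$A=\tfrac13\,J\big(B^T-B+B^TB+BJB^T+\gamma P\big). \tag{2}$$
The skew term $B^T-B$ exchanges energy between $\mathcal U$ and $\mathcal W$, as position and momentum do in the heavy-ball method [9].

**Lemma 2.** The matrix (2) has zero leader rows and satisfies $A\mathcal A=0$ and $\|A\|\le1$. It is monotone and $(\sqrt3,\tau)$-stable, where
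$$\tau=6/\gamma\quad\text{if }\gamma\le\sigma,\qquad\qquad\tau=18\gamma/\sigma^2\quad\text{if }\gamma>\sigma.$$

*Proof.* Each of $B$, $B^T$ and $P$ annihilates $\mathcal A$. Relative to $\mathcal U\oplus\mathcal W$, the matrix $B^T-B$ is block off-diagonal and $B^TB+BJB^T$ is block diagonal. Each has norm at most one, so $\|A\|\le1$.

Put $F=BJ$. On $\mathcal E$ we have
$$3A=F^T-F+F^TF+FF^T+\gamma P.$$
Its symmetric part is PSD, which proves monotonicity.

Take a singular value decomposition of $F:\mathcal U\cap\mathcal E\to\mathcal W$. It splits $\mathcal E$ orthogonally into invariant planes and the subspace $\mathcal W\cap\ker F^T$. On that subspace, $3A=\gamma I$. On the plane belonging to a singular value $s\ge\sigma$,
$$3A=s^2I+Z,\qquad Z=\begin{bmatrix}0&s\\-s&\gamma\end{bmatrix}.$$
The term $s^2I$ only adds decay. For $|\epsilon|\le\frac12$, put
$$Q=\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix},\qquad S=QZ+Z^TQ=\begin{bmatrix}-2\epsilon s&\epsilon\gamma\\\epsilon\gamma&2\gamma+2\epsilon s\end{bmatrix}.$$
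Note that $\frac12I\preceq Q\preceq\frac32I$.

If $s\ge\gamma$, choose $\epsilon=-\gamma/(2s)$. Then $S=\gamma Q$, so $\|e^{-tZ/3}\|\le\sqrt3\,e^{-\gamma t/6}$.

If $s<\gamma$, choose $\epsilon=-s/(2\gamma)$. Then
$$S\succeq\begin{bmatrix}s^2/\gamma&-s/2\\-s/2&\gamma\end{bmatrix}\succeq\frac12\begin{bmatrix}s^2/\gamma&0\\0&\gamma\end{bmatrix}\succeq\frac{s^2}{3\gamma}Q,$$
so $\|e^{-tZ/3}\|\le\sqrt3\,e^{-s^2t/(18\gamma)}$. Taking the worst block proves the lemma. ∎

**Remark 1.** The acceleration survives sampling with period one. Suppose $\gamma\le\sigma$. Then $Z-\frac\gamma2I$ is skew-adjoint for $Q$ and squares to $-(s^2-\gamma^2/4)I$. On each plane, $I-A$ therefore multiplies the squared $Q$-norm by
$$\Big(1-\frac{s^2}3-\frac\gamma6\Big)^2+\frac{s^2-\gamma^2/4}9\le1-\frac\gamma6.$$
Hence $\|(I-A_{ff})^k\|\le\sqrt3\,e^{-\gamma k/12}$.

### C. Fitting the Measurements into the Clusters

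To build a coupling, we store each scalar measurement in its own direction of a nearby space $\mathcal W_c$. A cluster may border arbitrarily many others, so the measurements must first be thinned. We need a bound for every cluster separately.

The proof below uses leverage scores, as in spectral sparsification [20], with extra coordinates that count the load of each cluster. Say that $b\in\mathcal U$ *touches* $c$ if its component in $\mathcal U_c$ is nonzero.

**Lemma 3.** Suppose $\dim\mathcal U_c\le2m$ for every $c$. Let $\Sigma=\sum_kb_kb_k^T$ be a finite sum with $b_k\in\mathcal U$. There are lists $\mathcal B_c$, each with at most $288m$ vectors, such that every vector in $\mathcal B_c$ is a multiple of some $b_k$ touching $c$, and
$$\tfrac12\Sigma\preceq\sum_c\sum_{b\in\mathcal B_c}bb^T\preceq\tfrac32\Sigma. \tag{3}$$

*Proof.* Discard the zero vectors and work on the range of $\Sigma$. Put $v_k=\Sigma^{-1/2}b_k$ and $\ell_k=\|v_k\|^2$. Then $\sum_kv_kv_k^T=I$ and $0<\ell_k\le1$.

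For an index set $\mathcal I$, let $\Gamma(\mathcal I)$ be the set of clusters touched by the $b_k$ with $k\in\mathcal I$. The matrix $\sum_{k\in\mathcal I}v_kv_k^T\preceq I$ has rank at most $2m|\Gamma(\mathcal I)|$. Taking its trace gives
$$\sum_{k\in\mathcal I}\ell_k\le2m|\Gamma(\mathcal I)|.$$
By the max-flow min-cut theorem, there are numbers $x_{kc}\ge0$, positive only when $b_k$ touches $c$, with
$$\sum_cx_{kc}=\ell_k,\qquad\sum_kx_{kc}\le2m.$$

Add one coordinate for each cluster. For $x_{kc}>0$ and $j=1,\dots,96$, define
$$y_{kcj}=\sqrt{\frac{x_{kc}}{96}}\begin{bmatrix}v_k/\sqrt{\ell_k}\\(-1)^j\delta_c/\sqrt{2m}\end{bmatrix}.$$
The alternating signs cancel the off-diagonal blocks, so
$$\sum y_{kcj}y_{kcj}^T=I\oplus\operatorname{diag}_c\Big(\frac1{2m}\sum_kx_{kc}\Big)\preceq I. \tag{4}$$
Also $\|y_{kcj}\|^2\le x_{kc}/64$.

Independently for each triple, let $X_{kcj}$ equal $1/x_{kc}$ with probability $x_{kc}$, and zero otherwise. Its mean is one and its variance is at most $1/x_{kc}$. Thus
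$$\sum\operatorname{Var}(X_{kcj})\,(y_{kcj}y_{kcj}^T)^2\preceq\tfrac1{64}I.$$
Lemma 1 gives an outcome $\chi$ for which $\sum\chi_{kcj}y_{kcj}y_{kcj}^T$ differs from (4) by at most $\frac12$ in norm.

For each nonzero $\chi_{kcj}$, place $b_k/\sqrt{96\ell_k}$ in $\mathcal B_c$. The upper left block of the estimate gives (3). The diagonal entry belonging to $c$ gives $|\mathcal B_c|/(192m)\le\frac32$. ∎

*Proof of Theorem 1, part 2.* Let $\Omega=\sum_k\phi_k\phi_k^T$ attain $\mu>0$. Then $\ker\Omega=\mathcal A$.

*Step 1: neighborhoods are large.* By general position, a nonzero $\phi_k$ has at least $m+1$ nonzero entries, and a nonzero vector in $\mathcal A$ has at most $m-1$ zero entries. In particular $\delta_i\notin\mathcal A$, so every vertex $i$ lies in the support of some $\phi_k$. Every ball of radius two in $G$ therefore has more than $m$ vertices.

The graph is also connected. Otherwise the indicator of one component would lie in $\ker\Omega=\mathcal A$ and have more than $m$ zero entries.

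*Step 2: clusters.* Put $\rho=1450$. Choose a maximal set of *heads* with pairwise hop distances greater than $2\rho$, and assign each vertex to a nearest head. Each cluster contains the ball of radius $\rho$ about its head and lies in the ball of radius $2\rho$.

Suppose there is only one head. Then $G^{4\rho}$ is complete, and we set $Az=\sqrt\mu\,e$. Since
$$\mu\|e\|^2\le e^T\Omega e=z^T\Omega z\le\|z\|^2,$$
this is a law. It is monotone and has rate $\sqrt\mu$.

Otherwise, take a shortest path from a given head to another head. Consider its vertices at distances $0,5,\dots,1445$ from the first. The $290$ balls of radius two about them are disjoint and lie in the first cluster. By Step 1 and (1), $\dim\mathcal W_c\ge288m$ for every $c$.

*Step 3: the coupling.* Apply Lemma 3 to $b_k=\Pi\phi_k$, for which $\Sigma=\Pi\Omega\Pi$. For each $c$, choose orthonormal vectors $w_b\in\mathcal W_c$ indexed by the list $\mathcal B_c$. Set
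$$B=\sqrt{2/3}\,\sum_c\sum_{b\in\mathcal B_c}w_bb^T.$$
By (3),
$$\tfrac13\Pi\Omega\Pi\preceq B^TB\preceq\Pi\Omega\Pi.$$
Hence $B$ is a coupling of strength $\sigma=\sqrt{\mu/3}$. Lemma 2 with $\gamma=\sigma$ gives $\tau=6\sqrt3/\sqrt\mu<11/\sqrt\mu$.

*Step 4: locality.* If $B_{ij}\ne0$, the clusters of $i$ and $j$ both meet the support of one $\phi_k$. Thus $i$ and $j$ are at most $8\rho+2$ hops apart. Each term of (2) contains at most two factors $B$ or $B^T$, and $P$ acts within clusters. So $A$ is a law on $G^h$ with $h=16\rho+4$. ∎

**Remark 2.** Theorem 1 also controls disturbances. Add a disturbance of norm at most one to the follower velocities. The law of part 2 gives $\limsup\|e(t)\|\le20/\sqrt\mu$. For any stable law $A$ on $G$, whatever its overshoot, $A^TA$ is feasible in Definition 3. Hence some constant unit disturbance leaves a steady error of at least $1/\sqrt\mu$. For a locally assembled undirected law, the worst such error is at least $1/\mu$.

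### D. Distributed Construction, Vertex Addition and Vertex Deletion

The preceding proof uses global information and is existential. On a disk graph, each cluster has boundedly many neighboring clusters, so no thinning is needed.

Put $q=m(7^d+3)$. Call $R\ge r$ *admissible* if every closed ball of radius $R/2$ centered at an agent contains at least $q$ agents. In a dense swarm, $R=r$ is admissible. If $G_r$ is connected and $n\ge q$, then $R=2qr$ is always admissible, because every ball of $q$ hops contains at least $q$ vertices.

**Algorithm 1 (Non-reciprocal framework construction).**

*Input:* an admissible $R$ and a shared $\gamma\in(0,1]$.

1. Choose a maximal set of heads with pairwise Euclidean distances greater than $R$. Assign each agent to a nearest head.
2. For each cluster $c$, let $Y_c$ be the set of agents within $2R$ of its head. Compute the orthogonal projection $T_c$ onto the vectors supported on $Y_c$ and orthogonal to $\mathcal A$.
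3. Factor $\Pi T_c\Pi=\sum_{b\in\mathcal B_c}bb^T$, with as many terms as its rank. Choose orthonormal vectors $w_b\in\mathcal W_c$ for $b\in\mathcal B_c$.
4. Set $B=5^{-d/2}\sum_c\sum_{b\in\mathcal B_c}w_bb^T$ and return (2).

Ties and bases are chosen by fixed rules using the local data and agent identifiers. Local projections like $T_c$ are also used to build a stress in [7].

**Theorem 2.** Under Assumption 1, suppose $\mu=\mu(G_r)>0$ and $R$ is admissible. Put $\sigma=5^{-d/2}\sqrt\mu$.

1. Algorithm 1 returns a monotone law on $G_{10R}$ with the stability bounds of Lemma 2. For $\gamma=\sigma$, it is $(\sqrt3,\,6\cdot5^{d/2}/\sqrt\mu)$-stable.
2. Apart from $R$ and $\gamma$, an agent's weights depend only on the identifiers, relative nominal positions and roles (leader, head) of the agents within $14R$ of it.
3. Suppose a follower $v$ is added or deleted, and the hypotheses remain true. With $\gamma$ unchanged, an output for the new swarm is obtained by changing only the weights of agents within $15R$ of $p_v$.

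*Proof.* Each cluster contains every agent within $R/2$ of its head and lies within $R$ of that head. By (1), $\dim\mathcal W_c\ge m(7^d+1)$.

The balls of radius $R/2$ about the heads are disjoint. Comparing volumes shows that each $Y_c$ meets at most $7^d$ clusters, and each agent lies in at most $5^d$ sets $Y_c$. There are $m$ leaders in all, so $\Pi T_c\Pi$ has rank at most $m7^d+m$. Step 3 is therefore possible, and
$$B^TB=5^{-d}\,\Pi\Big(\sum_cT_c\Big)\Pi\preceq I,\qquad B\mathcal A=0.$$

Let $\Omega$ attain $\mu$. Assign each of its terms, supported in some $N[i]$, to the cluster of $i$. This gives $\Omega=\sum_c\Omega_c$ with $0\preceq\Omega_c\preceq I$. Since $r\le R$, the range of $\Omega_c$ lies in that of $T_c$. Hence $\Omega_c\preceq T_c$, and $B^TB\succeq5^{-d}\Pi\Omega\Pi$. Thus $B$ has strength $\sigma$, and Lemma 2 applies.

For $b\in\mathcal B_c$, the vectors $b$ and $w_b$ are supported within $4R$ and $R$ of the head, respectively. So $B$ has range $5R$ and $A$ has range $10R$. This proves part 1.

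Row $i$ of (2) uses only clusters with heads within $9R$ of $p_i$. The data of a cluster are determined by the agents and heads within $5R$ of its head. The restriction of $\mathcal A$ to a set of agents does not depend on the coordinate frame. This proves part 2.

For an addition, make $v$ a head if no head is within $R$ of it. For the deletion of a head, promote uncovered agents one at a time until every agent is within $R$ of a head. The deletion of any other follower leaves the heads unchanged. In all cases the heads change only within $R$ of $p_v$, so part 3 follows from part 2. ∎

**Remark 3.** Stability holds for every $\gamma\in(0,1]$. Missing $\sigma$ by a factor $\theta\ge1$ increases the bound on $\tau$ by a factor of at most $3\theta$. Since $\|e\|^2$ is a common Lyapunov function, switching among these laws never increases the error. A failed link needs no reweighting if a third agent can forward $z_i-z_j$ as a sum of two measurements. We do not treat link deletion without such forwarding.

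## IV. Extension to Leaderless Formations and Other Target Spaces

The construction extends beyond affine functions. In this section there are no leaders, and $\mathcal A$ is any subspace of $\mathbb R^n$ of dimension $m$, with $1\le m<n$. Put $\mathcal E=\mathcal A^\perp$ and $e=Jz$. Define $\mu(G)$ using the smallest eigenvalue of $\Omega$ on $\mathcal E$.

**Corollary 1.** Suppose $G$ is connected and $\mu=\mu(G)>0$. There is a monotone, $(\sqrt3,\,11/\sqrt\mu)$-stable law on $G^{4624m+4}$ under which $z(t)$ converges to the orthogonal projection of $z(0)$ onto $\mathcal A$.

*Proof.* Form clusters as in Step 2 with $\rho=289m$. If there is one head, take $A=J$. Otherwise every cluster has more than $289m$ vertices. Let $\mathcal U_c$ be the restriction of $\mathcal A$ to $c$. Then $\dim\mathcal U_c\le m$ and $\dim\mathcal W_c\ge288m$.

Again $\mathcal A\subseteq\mathcal U$ and $\mathcal E=(\mathcal U\cap\mathcal E)\oplus\mathcal W$, so Lemma 2, Lemma 3 and Step 3 apply. Now $JB=BJ=B$ and $JP=P$. Hence $J$ drops out of (2), and Step 4 gives $h=16\rho+4$. Finally, the range of $A$ lies in $\mathcal E$, so the projection of $z$ onto $\mathcal A$ is conserved. ∎

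**Example 1 (Average consensus).** Let $\mathcal A$ be the constants. Take any connected graph with positive edge weights and Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. Its Laplacian is locally assembled. Corollary 1 gives constant signed weights on $G^{4628}$ that compute the average with time constant $11\sqrt{\lambda_n/\lambda_2}$. This is the order obtained with memory in [10].

Some enlargement of the graph is necessary here. On a path, let $A$ be a law that preserves the average. Then $A-A^T$ is skew-symmetric with zero row sums, and removing leaves one at a time shows that it vanishes. The Rayleigh quotient of $z_i=i-(n+1)/2$ then bounds the rate by $O(n^{-2})$. By contrast, $\sqrt{\lambda_2/\lambda_n}$ has order $1/n$.

## V. Comparison with Undirected Frameworks

### A. A Fourth-Power Limit

A centrally optimized stress need not be locally assembled. The next bound applies to it nonetheless.

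**Theorem 3.** Under Assumption 1, let $x_i=a^Tp_i$ for a unit vector $a$. Consider either of the following cases.

1. $A$ is an undirected law on $G_r$, and $f\in\mathcal E$ is the vector $(x_i^2)_i$ minus its affine interpolant at the leaders.
2. $A$ is any law on $G_r$ with $A_{ff}$ symmetric and PSD, and $f_i=\max(x_i-b,0)^2$, where $x_i\le b$ for all leaders.

Then $f^TAf\le nr^4/3$. Moreover, if the law varies arbitrarily in time within the chosen case and $e(0)=f$, then
$$\|e(t)\|\ge\tfrac12\|e(0)\|\qquad\text{for }0\le t\le\frac{3\|f\|^2}{2nr^4}. \tag{5}$$

*Proof.* First let $\Omega$ be a stress on $G_r$ with $\|\Omega\|\le1$. Let $g$ have a $\Lambda$-Lipschitz derivative, and let $\psi'=(g')^2$. Apply these functions entrywise to $x$. Since $\Omega$ has zero row sums and $\psi(x)^T\Omega x=0$,
$$g(x)^T\Omega g(x)=\sum_{x_j<x_i}\Omega_{ij}\Big[(x_i-x_j)\big(\psi(x_i)-\psi(x_j)\big)-\big(g(x_i)-g(x_j)\big)^2\Big].$$
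By Lagrange's identity, the bracket is the integral of $(g'(t)-g'(s))^2$ over $x_j<s<t<x_i$. Therefore
$$g(x)^T\Omega g(x)=\iint_{s<t}\big(g'(t)-g'(s)\big)^2\sum_{x_i>t,\ x_j<s}\Omega_{ij}\;ds\,dt. \tag{6}$$

Put $t=s+y$. The inner sum vanishes unless $y<r$, and it involves only $x_i\in(t,s+r)$ and $x_j\in(t-r,s)$. If these intervals contain $n_1$ and $n_2$ agents, its absolute value is at most $\sqrt{n_1n_2}\le(n_1+n_2)/2$. Both intervals have length $r-y$, so this bound integrates over $s$ to $n(r-y)$. Hence
$$g(x)^T\Omega g(x)\le\Lambda^2n\int_0^ry^2(r-y)\,dy=\frac{\Lambda^2nr^4}{12}. \tag{7}$$
Case 1 follows with $g(t)=t^2$, because $f-g(x)\in\mathcal A$.

In case 2, let $\Omega$ be the symmetric matrix with the follower rows of $A$, zero entries between distinct leaders, and zero row sums. Take $g(t)=\max(t-b,0)^2$ and $\psi(b)=0$. Since $\psi(x)$ vanishes at the leaders, $\psi(x)^T\Omega x=0$ still holds. The integrand of (6) vanishes unless $t>b$, and then the inner sum uses only rows of $A$. So (7) holds with $\Lambda=2$.

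In both cases $A$ acts as a PSD operator on $\mathcal E$, so
$$\frac d{dt}\|e-f\|^2=-2\big(e-\tfrac12f\big)^TA\big(e-\tfrac12f\big)+\tfrac12f^TAf\le\frac{nr^4}6.$$
Integrating gives (5). ∎

### B. Separation on the Same Graph

Let $D\subset\mathbb R^d$ be a fixed finite union of unit lattice cubes, connected through common facets. For a positive integer $L$, tile $LD$ by unit cells $c$ with centers $o_c$.

**Assumption 2.** We have $d\le3$, and every agent is assigned to a cell of $LD$ that contains it. For a fixed $\eta>0$:

- (a) Each cell has at most $1/\eta$ agents. It has at least $m^2$ followers, plus one for each leader it contains.
- (b) For all $u\in\mathbb R$ and $s\in\mathbb R^d$, the followers of each cell $c$ satisfy $\sum_i(u+s^T(p_i-o_c))^2\ge\eta(u^2+\|s\|^2)$.
- (c) The leaders span a simplex of volume at least $\eta L^d$.

In the plane, nine followers suffice for a cell without a leader.

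**Theorem 4.** Under Assumptions 1 and 2, fix $r\ge2\sqrt d$. The following hold for large $L$, with a constant $C$ depending only on $D$, $\eta$ and $r$.

1. The best time constant of an undirected law on $G_r$ lies between $L^4/C$ and $CL^4$. From a suitable initial error, no switching among undirected laws halves the error before time $L^4/C$.
2. There is a monotone, $(\sqrt3,\,CL^2)$-stable law on $G_r$. Every $(K,\tau)$-stable protocol on $G_r$ has $K\tau\ge L^2/C$.

The proof, which gives the law explicitly, is in the Appendix.

**Example 2 (Local assembly is needed).** In Theorem 1, $\mu$ cannot be replaced by the rate of an arbitrary PSD stress. Let $d=1$ and $p_i=i$, with leaders $1$ and $n$, and let $G$ be the cycle. Give the path edges weight $1$ and the closing edge weight $-1/(n-1)$. This stress is PSD by Cauchy–Schwarz, and its normalized rate has order $n^{-2}$.

Now fix $h$ and let $z_i=\zeta(i/n)$, where $\zeta$ is a nonzero smooth function supported in $(1/4,3/4)$. Take any locally assembled $\Omega\preceq I$ on $G^h$. For large $n$, its terms that meet the support of $z$ form a stress of range $2h$ and norm at most one. By (7), $z^T\Omega z=O(n^{-3})$, while $\|z\|^2$ has order $n$. Hence $\mu(G^h)=O(n^{-4})$. By Theorem 1, protocols on $G^h$ with bounded overshoot have rate $O(n^{-2})$.

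## VI. Conclusion

Once neighborhoods are enlarged by an absolute number of hops, constant non-reciprocal weights achieve, up to a constant, the square root of the best rate of a locally assembled stress. They keep the error norm monotone. At bounded overshoot, they match the order of every linear protocol on the original graph. On disk graphs they can be built and updated locally, given one shared scalar. For the swarms of Assumption 2 they reduce the optimal time constant from order $L^4$ to order $L^2$ on the same graph.

We have not determined the least possible $h$, given a distributed construction for arbitrary graphs, or treated prescribed one-way links.

## Appendix: Proof of Theorem 4

Below, $C$ and $c_0$ denote positive constants that depend only on $D,\eta,r$ and may change from line to line.

**Lower bounds.** Apply case 1 of Theorem 3 with $a=\delta_1$. The vector $f$ samples a polynomial $\varphi$ equal to the square of the first coordinate minus an affine function.

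On a cube of side $L$ in $LD$, a second difference along an edge gives $\max|\varphi|\ge L^2/8$. Equivalence of norms on quadratics gives $\max\|\nabla\varphi\|\le C\max|\varphi|/L$ on that cube. Hence $|\varphi|\ge L^2/16$ on a subcube of side $c_0L$. It follows that $\|f\|^2\ge c_0L^{d+4}$, while $n\le CL^d$.

Theorem 3 now gives both lower bounds in part 1. Applied with range $2r$, it gives $\mu(G_r)\le CL^{-4}$. Theorem 1 then gives the lower bound in part 2.

**The coupling.** Use the cells as clusters. For $z\in\mathcal U$, write $z_i=u_c+s_c^T(p_i-o_c)$ on the followers of $c$. By (b), the coefficients are unique. For each pair of cells $c$ and $c'=c+\delta_k$, and for each leader $l$ in a cell $c$, define
$$\alpha_{ck}=u_{c'}-u_c-s_c^T\delta_k,\qquad\beta_{ck}=s_{c'}-s_c,\qquad\theta_l=u_c+s_c^T(p_l-o_c)-z_l.$$
All of these vanish on $\mathcal A$.

A cell has at most $dm$ scalar measurements, plus one per leader. By (a), they can be stored in orthonormal directions of $\mathcal W_c$. Let $\mathcal S(z)$ be the sum of the squares of all measurements. By (b), $\mathcal S(z)\le C\|z\|^2$. After scaling, we obtain $B=PB\Pi$ with $B\mathcal A=0$, $\|B\|\le1$ and $\|Bz\|^2=c_0\mathcal S(z)$ on $\mathcal U$. We show below that
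$$\|z\|^2\le CL^4\,\mathcal S(z)\qquad(z\in\mathcal U\cap\mathcal E). \tag{8}$$

Thus $B$ has strength $\sigma=c_0L^{-2}$. Every term of (2) joins cells that differ by at most one in each coordinate, so $A$ is a law on $G_{2\sqrt d}$. Lemma 2 with $\gamma=\sigma$ gives the upper bound in part 2.

Also, $\Omega=B^TB+P$ is a stress on $G_r$ with $0\preceq\Omega\preceq I$ and $\Omega_{ff}\succeq\sigma^2I$. This gives the upper bound in part 1.

**A potential estimate.** For $y\in\mathbb Z^d$, put $\kappa(y)=(1+\|y\|_\infty)^{1-d}$ when $\|y\|_\infty\le L\operatorname{diam}D$, and zero otherwise. Let $g$ be a function on the cells with mean $\bar g$. Let $|\nabla g|(c)$ be the norm of its available forward differences at $c$, extended by zero outside $LD$. We use the standard estimate
$$|g(c)-\bar g|\le C\,(\kappa*|\nabla g|)(c). \tag{9}$$

To verify it, first consider a box formed by one cube of side $L$ or by two adjacent ones. Join $c$ to every cell of the box by a monotone lattice path within bounded distance of the straight segment. An edge at distance $j$ from $c$ lies on at most $CL^d(1+j)^{1-d}$ of these paths. Averaging over the paths proves (9) for the box.

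Since $\|\kappa\|_1\le CL$, averaging once more shows that the means over adjacent cubes differ by at most $CL^{1-d}\sum_c|\nabla g|(c)$. There are boundedly many cubes, and $L^{1-d}\le C\kappa$ on all differences of cells. This proves (9) on $LD$.

Let $\kappa_j$ be the restriction of $\kappa$ to $2^j\le1+\|y\|_\infty<2^{j+1}$. Then $\|\kappa_j\|_1\le C2^j$ and $\|\kappa_j\|_2\le C2^{j(1-d/2)}$. Young's inequality and $d\le3$ give
$$\|\kappa\|_2\le\|\kappa*\kappa\|_2\le2\sum_{i\le j}\|\kappa_i\|_1\|\kappa_j\|_2\le CL^{2-d/2}. \tag{10}$$
The first inequality holds because $\kappa\ge0$ and $\kappa(0)=1$.

**Proof of (8).** Let $\bar s$ be the mean of the $s_c$, and put $t_c=s_c-\bar s$. Choose an affine function $\ell$ with gradient $\bar s$ such that $v_c=u_c-\ell(o_c)$ has mean zero. The forward differences of $t$ are $\beta_{ck}$, and those of $v$ are $\alpha_{ck}+t_c^T\delta_k$.

Write $|\alpha|(c)$ and $|\beta|(c)$ for the norms of the corresponding measurements at $c$. By (9),
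$$\|t_c\|\le C(\kappa*|\beta|)(c),\qquad|v_c|\le C(\kappa*|\alpha|)(c)+C(\kappa*\kappa*|\beta|)(c).$$
Put $E=L^{2-d/2}\mathcal S(z)^{1/2}$. Cauchy–Schwarz and (10) give $|v_c|+\|t_c\|\le CE$ in every cell.

For a leader $l$ in $c$ we have $z_l=0$, so
$$\ell(p_l)=\theta_l-v_c-t_c^T(p_l-o_c).$$
Hence $|\ell(p_l)|\le CE$. By (c), the barycentric coordinates of points of $LD$ relative to the leaders are bounded. Therefore $|\ell|\le CE$ on $LD$, and consequently $\|\bar s\|\le CE$.

It follows that $|u_c|+\|s_c\|\le CE$ in every cell. Summing over the at most $CL^d$ agents gives $\|z\|^2\le CL^dE^2=CL^4\mathcal S(z)$. ∎
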